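# DESIGNING PRIZE-COLLECTING CONNECTIVITY UPGRADES WITHIN A FACTOR OF TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An existing undirected network joins every two terminals by $k\ge1$ edge-disjoint paths. New links may be bought, and each pair of terminals that does not obtain a $(k+1)$-st path incurs its own penalty. A deterministic polynomial-time method is given whose link cost plus penalty is at most twice the optimum. The value $k$ is part of the input, and nothing is assumed about the non-terminal vertices. The best previous ratio for this problem was about 2.54. The result covers an increase of connectivity by one from a common level. It does not improve the ratio for arbitrary connectivity requirements.

## FIELD OF THE RESULT

The result concerns approximation algorithms for survivable network design in which a connectivity requirement may be left unmet at a price.

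## BACKGROUND

A carrier whose backbone survives any $k-1$ cable failures may wish to protect its traffic against one more. It can lay new cable, or lease protection for individual pairs of cities. One cable may protect many pairs, and one pair may need many cables, so the two decisions must be made together.

Mathematically, the input consists of:

- an undirected multigraph $G=(V,E)$ of existing edges;
- a set $T\subseteq V$ of $n$ terminals, every two of which are joined in $G$ by at least $k$ edge-disjoint paths;
- a set $L$ of candidate links on $V$, with costs $c(e)\ge0$;
- a penalty $\pi_{st}=\pi_{ts}\in[0,\infty]$ for each pair of terminals.

For $F\subseteq L$, let $\pi(F)$ be the total penalty of the pairs that do not have $k+1$ edge-disjoint paths in $G+F$. The **Prize-Collecting Steiner Connectivity Augmentation** problem (PCSCA) is to minimize $c(F)+\pi(F)$.

The case $k=0$ is Prize-Collecting Steiner Forest (PCSF). For every $k$, PCSCA is a case of the Prize-Collecting Survivable Steiner Network problem (PCSSN) considered by Hajiaghayi, with the existing edges given cost zero [M. HAJIAGHAYI, *Designing minimum total cost networks using iterative rounding approximation methods*, U.S. Patent 8,238,251 (2012); see also M. HAJIAGHAYI AND A. NASRI, *Prize-collecting Steiner networks via iterative rounding*, LATIN 2010]. That work obtains the ratio 3 for PCSF by iterative rounding and proposes the same approach for PCSSN.

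Without penalties, survivable network design has a 2-approximation [K. JAIN, *A factor 2 approximation algorithm for the generalized Steiner network problem*, Combinatorica, 21 (2001)]. With penalties, threshold rounding gives $1/(1-e^{-1/2})\approx2.54$ [M. HAJIAGHAYI, R. KHANDEKAR, G. KORTSARZ, AND Z. NUTOV, *Prize-collecting Steiner network problems*, IPCO 2010]. The natural question is whether penalties must cause any loss. The natural linear program does lose, since its integrality gap is at least $9/4$ already for PCSF [J. KÖNEMANN, N. OLVER, K. PASHKOVICH, R. RAVI, C. SWAMY, AND J. VYGEN, *On the integrality gap of the prize-collecting Steiner forest LP*, arXiv:1706.06565].

For $k=0$ the ratio 2 was nevertheless reached by a recursive primal-dual method [A. AHMADI, I. GHOLAMI, M. HAJIAGHAYI, P. JABBARZADE, AND M. MAHDAVI, *2-approximation for prize-collecting Steiner forest*, arXiv:2309.05172]. The same authors ask whether their approach helps at higher connectivity [*Prize-collecting forest with submodular penalties: improved approximation*, arXiv:2504.15445]. Their analysis deletes an edge of the optimum when it is the only edge in a cut that separates only abandoned pairs. This step fails for $k\ge1$. Even when $G$ is a tree, the only link protecting one tree edge may be needed to protect others. To my knowledge, 2.54 has remained the best ratio for PCSCA with pair penalties for every $k\ge1$.

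Augmentation without penalties has ratios below 2 in three cases:

- $T=V$ [V. TRAUB AND R. ZENKLUSEN, *A $(1.5+\varepsilon)$-approximation algorithm for weighted connectivity augmentation*, STOC 2023];
- $k=1$ [R. RAVI, W. ZHANG, AND M. ZLATIN, *Approximation algorithms for Steiner tree augmentation problems*, SODA 2023];
- $k=2$ [D. HATHCOCK AND M. ZLATIN, *Approximation algorithms for Steiner connectivity augmentation*, ESA 2024].

For general $k$ and $T$, I know of no ratio below 2 even without penalties.

Those three papers start from a structured directed solution of at most twice the optimal cost. That idea is used here, and Theorem 1 supplies a structured solution for all $k$ and $T$. The proof of Theorem 6 adapts the primal-dual method for intersecting families [A. FRANK, *Kernel systems of directed graphs*, Acta Sci. Math. (Szeged), 41 (1979)]. Witness sets and reverse deletion are used as in [D. P. WILLIAMSON, M. X. GOEMANS, M. MIHAIL, AND V. V. VAZIRANI, *A primal-dual approximation algorithm for generalized Steiner network problems*, Combinatorica, 15 (1995)].

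## BRIEF SUMMARY

For every PCSCA instance with $k\ge1$, the method finds in polynomial time a link set $F$ such that

$$c(F)+\pi(F)\le 2c(F^*)+2\pi(F^*)\qquad\text{for all }F^*\subseteq L .$$

Together with the result of Ahmadi et al., this gives the ratio 2 for every $k\ge0$.

The terminals can be placed on a circle so that the $(k+1)$-edge-connected classes of every solution form a non-crossing partition. The method gives each non-crossing partition a price and minimizes the price exactly by dynamic programming. The price has two parts, and each loses a factor 2 on a different part of the objective.

The first part accounts for penalties. A terminal is charged for its partners that lie outside the interval spanned by its class. Every separated pair is then charged once or twice.

The second part accounts for links. A class is connected by a recursive sequence of minimum-cost flows, each determined by at most four terminals and paid for in full. The main structural theorem says that some such sequence costs at most twice as much as any link set connecting the class.

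## BRIEF DESCRIPTION OF THE DRAWINGS

FIG. 1 shows a non-crossing partition and the windows of its groups. The pair $\{1,3\}$ is charged only at terminal 3. The pair $\{4,6\}$ is charged at both ends.

```
terminal   1   2   3   4   5   6   7   8
group      A   B   B   A   A   C   D   C
windows    [-------A-------]   [---C---]
               [-B-]              [D]
```

FIG. 2 shows the two ways of splitting a run $D$ at a pivot.

```
one-terminal pivot:   l  ( ... )  v  ( ... )  p
two-terminal pivot:   l  ( ...  v ) ( v' ... )  p
```

## DETAILED DESCRIPTION

For $S\subseteq V$, let $d(S)$ be the number of existing edges with exactly one end in $S$. A link *crosses* $S$ if it has exactly one end in $S$, and a link set crosses $S$ if one of its links does.

For $W\subseteq T$, call $S$ **$W$-tight** if $d(S)=k$ and $\emptyset\ne S\cap W\ne W$. *Tight* means $T$-tight. By Menger's theorem, two terminals have $k+1$ edge-disjoint paths in $G+F$ exactly when $F$ crosses every tight set separating them. Say that $F$ **connects** $W$ if it crosses every $W$-tight set.

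If there is no tight set, the method returns $\emptyset$. Otherwise it proceeds as follows.

**Step 110: number the terminals.** This step uses the following theorem [Y. DINITZ AND A. VAINSHTEIN, *The connectivity carcass of a vertex subset in a graph and its incremental maintenance*, STOC 1994]. A *cactus* is a connected multigraph in which every edge lies on exactly one cycle, with cycles of length two allowed.

> If the minimum size of a cut separating $T$ is $k\ge1$, one can construct in polynomial time a cactus and a map from $T$ to its nodes with this property: the preimages of the sides of its two-edge cuts are exactly the sets $S\cap T$ with $S$ tight.

Follow a closed Euler tour of the cactus, and list each terminal at one visit to its node. Number the terminals $1,\dots,n$ in this order. The tour crosses a two-edge cut exactly twice. Consequently,

$$S\cap T\text{ is a circular interval of }1,\dots,n\text{ for every tight set }S.\tag{1}$$

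**Step 120: compute flow costs.** For disjoint nonempty $Q,X\subseteq T$, let $\gamma(Q;X)$ be the least cost of a link set crossing every tight $S$ with $Q\subseteq S\subseteq V\setminus X$. The value is $\infty$ if there is no such link set.

Equivalently, $\gamma(Q;X)$ is the least cost of $k+1$ edge-disjoint $Q$–$X$ paths in $G+L$, with existing edges free. It is therefore a minimum-cost flow value. The method computes it for all $Q,X$ of size at most two.

**Step 130: define the price of a group.** Let $W\subseteq T$ be nonempty and let $a=\min W$. A *run* is a set $D$ of consecutive members of $W\setminus\{a\}$. Its *neighbors* are the member $l$ of $W$ just before it and the member $p$ just after it. If the run contains $\max W$, put $p=a$.

A *pivot* $Q$ of a nonempty run $D$ is either one member of $D$ or two consecutive members. It splits $D$ into two smaller, possibly empty, runs:

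- if $Q=\{v\}$, then $D^-=\{w\in D:w<v\}$ and $D^+=\{w\in D:w>v\}$;
- if $Q=\{v,v'\}$ with $v<v'$, then $D^-=\{w\in D:w\le v\}$ and $D^+=\{w\in D:w\ge v'\}$.

Set $g_W(\emptyset)=0$ and

$$g_W(D)=\min_{Q}\Big[\gamma(Q;\{l,p\})+g_W(D^-)+g_W(D^+)\Big],\qquad g(W)=g_W(W\setminus\{a\}).\tag{2}$$

By (1), a tight set that meets $D$ and avoids $l$ and $p$ avoids all of $W\setminus D$. Hence

$$\gamma(Q;\{l,p\})=\gamma(Q;W\setminus D).\tag{3}$$

**Step 140: define the price of a partition.** A partition of $T$ into groups is *non-crossing* if there are no $s<t<s'<t'$ with $s,s'$ in one group and $t,t'$ in another. The *window* of a group $W$ is $[\min W,\max W]$. A terminal $v$ in a group with window $[a,b]$ is charged

$$h(v;a,b)=\sum_{t\in T\setminus[a,b]}\pi_{vt}.$$

The price of a non-crossing partition $\mathcal P$ is

$$\Phi(\mathcal P)=\sum_{W\in\mathcal P}\Big(g(W)+\sum_{v\in W}h(v;\min W,\max W)\Big).$$

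**Step 150: minimize the price.** Two tables are used.

Let $U(i,j)$ be the least total price of the groups of a non-crossing partition of $[i,j]$. The charges $h$ still refer to all of $T$. Put $U(i,j)=0$ for $i>j$.

The entry $Y_{ab}(l,i,j,p)$ concerns a run with first member $i$, last member $j$ and neighbors $l,p$, in a group with window $[a,b]$. By (2), $g_W(D)$ depends only on $D$, $l$ and $p$. The entry is the minimum, over all $D\subseteq[i,j]$ containing $i$ and $j$, of

$$g_W(D)+\sum_{v\in D}h(v;a,b)+\sum_{v<v'\text{ consecutive in }D}U(v+1,v'-1).$$

In a non-crossing partition of $[a,j]$, let $W$ be the group of $a$. Every other group lies between two consecutive members of $W$, or after $\max W$. Conversely, any non-crossing partitions of these intervals combine with $W$ into a non-crossing partition. Thus $U(a,j)$ is the smaller of $h(a;a,a)+U(a+1,j)$ and

$$\min_{a<i\le b\le j}\Big[h(a;a,b)+U(a+1,i-1)+Y_{ab}(a,i,b,a)+U(b+1,j)\Big].$$

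By (2), $Y_{ab}(l,i,j,p)$ is the smaller of

$$\min_{i\le v\le j}\Big[\gamma(\{v\};\{l,p\})+h(v;a,b)+\mathrm{Left}(v)+\mathrm{Right}(v)\Big]$$

and

$$\min_{i\le v<v'\le j}\Big[\gamma(\{v,v'\};\{l,p\})+Y_{ab}(l,i,v,v')+U(v+1,v'-1)+Y_{ab}(v,v',j,p)\Big].$$

Here $\mathrm{Left}(i)=0$ and $\mathrm{Right}(j)=0$. The other values are

$$\mathrm{Left}(v)=\min_{i\le w<v}\big[Y_{ab}(l,i,w,v)+U(w+1,v-1)\big],$$

$$\mathrm{Right}(v)=\min_{v<w\le j}\big[U(v+1,w-1)+Y_{ab}(v,w,j,p)\big].$$

Each entry refers only to entries for shorter intervals. There are $O(n^6)$ entries, and each takes $O(n^2)$ operations. The value $U(1,n)$ is the minimum of $\Phi$.

**Step 160: select the links.** Trace back the minimizing choices. Return the union $F$ of the link sets that realize the terms $\gamma$ used.

The method needs one cactus construction, $O(n^4)$ minimum-cost flow computations and $O(n^8)$ further arithmetic operations.

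## APPENDIX

### Proof of the 2-Approximation

The cut function $d$ is symmetric, submodular and posimodular, and it is at least $k$ on every set separating $T$. This gives the usual uncrossing rules for $W$-tight sets $S,S'$.

- **(U)** If $S\cap S'$ and $V\setminus(S\cup S')$ both meet $W$, then $S\cap S'$ and $S\cup S'$ are $W$-tight.
- **(D)** If $S\setminus S'$ and $S'\setminus S$ both meet $W$, then both are $W$-tight.

A link crossing any of these four sets crosses $S$ or $S'$.

**Theorem 1.** *In a PCSCA instance with $k\ge1$, if $F\subseteq L$ connects a nonempty set $W\subseteq T$, then $g(W)\le2c(F)$.*

**Theorem 2.** *In a PCSCA instance with $k\ge1$, the following hold.*

*(a) The output $F$ satisfies $c(F)+\pi(F)\le\min_{\mathcal P}\Phi(\mathcal P)$.*

*(b) Let $F^*\subseteq L$, and let $\mathcal P^*$ be the partition of $T$ into the $(k+1)$-edge-connected classes of $G+F^*$. Then $\mathcal P^*$ is non-crossing, and its charges $h$ total at most $2\pi(F^*)$.*

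*(c) There are pairwise disjoint sets $F_W\subseteq F^*$, for $W\in\mathcal P^*$, such that $F_W$ connects $W$.*

*Proof.* (a) Let $W$ be a group of the chosen partition. The links bought for a run $D$ and its descendants cross every tight $S$ with $\emptyset\ne S\cap W\subseteq D$. Indeed, $S\cap W$ is a run by (1). If it contains the pivot, then $S$ is crossed by (3). Otherwise it lies in $D^-$ or in $D^+$, and induction applies.

Every $W$-tight set or its complement avoids $\min W$. So $F$ connects $W$, and only pairs in different groups can incur a penalty. Also $c(F)\le\sum_W g(W)$.

Now let $s\in A$ and $t\in B$ lie in different groups, with $\min A<\min B$. If $s$ were in the window of $B$, then $\min A<\min B<s<\max B$ would be a crossing. Thus $\pi_{st}$ is included in the charge of $t$.

(b) Call a tight set *open* if $F^*$ does not cross it. The complement of an open set is open. No open set splits a class, and every two classes are separated by an open set. By (1), $\mathcal P^*$ is non-crossing. A pair inside a class is never charged, and any other pair is charged at most twice.

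(c) Let $F_W$ consist of the links of $F^*$ that have no end in any open set disjoint from $W$. For classes $W\ne W'$, take an open set $X$ containing $W'$ and avoiding $W$. Links of $F_W$ have both ends outside $X$, and links of $F_{W'}$ have both ends inside $X$. So these sets are disjoint.

Let $S$ be $W$-tight. Consider the $W$-tight sets $S'$ such that every link of $F^*$ crossing $S'$ also crosses $S$. Choose one crossed by the fewest links of $F^*$. Some $e\in F^*$ crosses $S'$, since $F^*$ connects $W$. It suffices to show that $e\in F_W$.

Suppose instead that $e$ has an end, and hence both ends, in an open set $X$ disjoint from $W$. Take a terminal $t\in X$, and complement $S'$ if necessary so that $t\notin S'$. By (D), applied with $T$, the set $S'\setminus X$ is tight. It has the same intersection with $W$ as $S'$, so it is $W$-tight.

A link of $F^*$ crossing $S'\setminus X$ has both ends outside $X$, and therefore crosses $S'$. But $e$ does not cross $S'\setminus X$. This contradicts the choice of $S'$. ∎

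The two theorems give

$$c(F)+\pi(F)\le\Phi(\mathcal P^*)\le\sum_{W\in\mathcal P^*}2c(F_W)+2\pi(F^*)\le2c(F^*)+2\pi(F^*).$$

**Corollary 3.** *PCSCA with $k\ge1$ has a deterministic polynomial-time 2-approximation algorithm.*

### Proof of Theorem 1

Fix $W$ and a link set $F$ connecting it. The case $|W|=1$ is trivial, so assume $|W|\ge2$.

The proof replaces $F$ by directed arcs of total cost at most $2c(F)$ (Theorems 4 to 6). It then distributes these arcs among the pivots of (2), using no arc twice (Theorems 7 and 8).

The *trace* of $S\subseteq V$ is $S\cap W$. For $Z\subseteq F$, let $\mathcal G_Z$ be the family of $W$-tight sets not crossed by $Z$, and write $\mathcal G=\mathcal G_\emptyset$. Each $\mathcal G_Z$ is closed under complementation and under the operations (U) and (D).

Let $I$ be the trace of a member of $\mathcal G_Z$. By (U), there is a smallest member $\mathrm{Min}(I)$ and a largest member $\mathrm{Max}(I)$ with this trace. Complementation gives $\mathrm{Max}(I)=V\setminus\mathrm{Min}(W\setminus I)$. For every $S\in\mathcal G_Z$,

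$$\begin{aligned}
I\subseteq S&\ \Rightarrow\ \mathrm{Min}(I)\subseteq S,\\
S\cap W\subseteq I&\ \Rightarrow\ S\subseteq\mathrm{Max}(I),\\
S\cap I=\emptyset&\ \Rightarrow\ S\cap\mathrm{Min}(I)=\emptyset .
\end{aligned}\tag{4}$$

The first two implications follow from (U). The third is the first applied to $V\setminus S$.

For traces $I\subseteq J$ of $\mathcal G_Z$, put

$$\mathcal G_Z[I,J]=\{S\in\mathcal G_Z: I\subseteq S\cap W\subseteq J\}.$$

This family is closed under union and intersection. All its members lie between $\mathrm{Min}(I)$ and $\mathrm{Max}(J)$.

**Theorem 4.** *Let $P$ be an inclusion-minimal link set crossing every member of $\mathcal G_Z[I,J]$. Among the ends of links of $P$, counted with multiplicity, exactly one end $u$ lies in $\mathrm{Min}(I)$, and exactly one end $z$ lies outside $\mathrm{Max}(J)$. Moreover, $P$ crosses every member of $\mathcal G_Z$ that separates $u$ and $z$.*

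*Proof.* By minimality, each $e\in P$ has a *witness* $S_e\in\mathcal G_Z[I,J]$ that is crossed by $e$ and by no other link of $P$. In particular, $e$ has at most one end in $\mathrm{Min}(I)$.

Suppose distinct links $e,f\in P$ both have an end in $\mathrm{Min}(I)$. Then both ends of $e$ lie in $S_f$, and both ends of $f$ lie in $S_e$. So no link of $P$ crosses $S_e\cup S_f$, a contradiction. Since $P$ crosses $\mathrm{Min}(I)$, the end $u$ exists and is unique. Complementation gives the statement about $z$.

Suppose that $S\in\mathcal G_Z$ contains $u$, avoids $z$, and is not crossed by $P$. By (4), $S$ meets $I$, and some terminal of $W\setminus J$ lies outside $S$. Two applications of (U) give

$$S'=(S\cup\mathrm{Min}(I))\cap\mathrm{Max}(J)\in\mathcal G_Z[I,J].$$

The sets $S$ and $S'$ agree on $u$, on $z$, and on $\mathrm{Max}(J)\setminus\mathrm{Min}(I)$. They therefore agree on all ends of links of $P$. Thus $P$ does not cross $S'$, a contradiction. ∎

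Let $\mathcal T$ be the family of traces of $\mathcal G$ that avoid $\min W$. Let $\mathcal L\subseteq\mathcal T$ be laminar, with weights $w_I>0$.

A *side* is a member of $\mathcal L$ or its complement in $W$, and both are given the same weight. A *chain* $\mathcal C$ is a nonempty family of sides totally ordered by inclusion. Write $\mathcal G_Z[\mathcal C]=\mathcal G_Z[I,J]$, where $I$ and $J$ are the smallest and largest sides of $\mathcal C$.

The next theorem says that a lower bound valid for each chain separately is valid for the whole laminar family.

**Theorem 5.** *Let $c$ be any nonnegative cost function on $F$. Suppose that*

$$c(P)\ge w(\mathcal C)\quad\text{for every chain }\mathcal C\text{ and every }P\subseteq F\text{ crossing all of }\mathcal G[\mathcal C].\tag{5}$$

*Then $c(F)\ge w(\mathcal L)$.*

*Proof.* Let $Z$ be the set of links of $F$ with cost zero. The proof is by induction on $|\mathcal L|+|F\setminus Z|$. The case $\mathcal L=\emptyset$ is trivial.

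Every side is a trace of $\mathcal G_Z$, since otherwise $P=Z$ violates (5) for a one-element chain. In this proof, Min and Max refer to $\mathcal G_Z$. Adding $Z$ to $P$ is free, so (5) also holds whenever $P$ crosses all of $\mathcal G_Z[\mathcal C]$.

Choose an inclusion-minimal $I_0\in\mathcal L$, and put $A=\mathrm{Min}(I_0)$. At least one link of $F$ crosses $A$, and all such links have positive cost. Let $\varepsilon>0$ be the minimum of these costs and $w_{I_0}$. Obtain $c'$ by subtracting $\varepsilon$ from each of these costs. Obtain $w'$ by subtracting $\varepsilon$ from $w_{I_0}$.

It suffices to prove (5) for $c'$ and $w'$. Induction then applies, with $I_0$ discarded if its weight has become zero, and gives

$$c(F)\ge c'(F)+\varepsilon\ge w'(\mathcal L)+\varepsilon=w(\mathcal L).$$

Let $P\subseteq F$ cross all of $\mathcal G_Z[\mathcal C]$. We show that $c'(P)\ge w'(\mathcal C)$, and may assume that $P$ is minimal. If no link of $P$ has an end in $A$, then $c'(P)=c(P)$ and the inequality follows from (5). So suppose that some link $e\in P$ has an end $x\in A$. By the choice of $I_0$, every side either contains $I_0$ or avoids it.

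*Case 1: every side in $\mathcal C$ avoids $I_0$.* Let $I,J$ be the extreme sides of $\mathcal C$, and take $u,z$ from Theorem 4. By (4), $A$ is disjoint from $\mathrm{Max}(J)$. Hence $x=z$, and $c'(P)=c(P)-\varepsilon$.

The family $\mathcal C^+=\mathcal C\cup\{W\setminus I_0\}$ is a chain. Every member of $\mathcal G_Z[\mathcal C^+]$ contains $u$ and avoids $A$. By Theorem 4, $P$ crosses all of these members. Therefore

$$c'(P)\ge w(\mathcal C^+)-\varepsilon=w'(\mathcal C^+)\ge w'(\mathcal C).$$

*Case 2: every side in $\mathcal C$ contains $I_0$.* Complement all sides and apply Case 1.

*Case 3: both kinds of side occur.* Let $\mathcal C_1$ consist of the sides avoiding $I_0$, and $\mathcal C_2$ of those containing it.

Take a witness $S_e$ for $e$. Every other link of $P$ lies wholly inside or wholly outside $S_e$. Put the inside links in $P_1$ and the outside links in $P_2$. Put $e$ in $P_1$ if $x\notin S_e$, and in $P_2$ otherwise.

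Suppose $P_1$ does not cross some $S\in\mathcal G_Z[\mathcal C_1]$. By (4), $x\notin S$. The end of $e$ inside $S_e$ is also outside $S$: either that end is $x$, or $e\in P_1$ and $e$ does not cross $S$. Then no link of $P$ crosses $S\cap S_e\in\mathcal G_Z[\mathcal C]$, a contradiction.

Likewise, suppose $P_2$ does not cross some $S\in\mathcal G_Z[\mathcal C_2]$. Now $x\in S$, and the end of $e$ outside $S_e$ lies in $S$. Then no link of $P$ crosses $S\cup S_e$, again a contradiction.

Cases 1 and 2, applied to minimal subsets of $P_1$ and $P_2$, give

$$c'(P)=c'(P_1)+c'(P_2)\ge w'(\mathcal C_1)+w'(\mathcal C_2)=w'(\mathcal C).\qquad∎$$

From now on, Min and Max refer to $\mathcal G$. For $u,z\in V$, let $\mathrm{dist}(u,z)$ be the least cost of a subset of $F$ crossing every $W$-tight set that separates $u$ and $z$. This function is symmetric.

An *arc* is an ordered pair $(u,z)$ with finite distance. It **serves** $I\in\mathcal T$ if $u\in\mathrm{Min}(I)$ and $z\notin\mathrm{Max}(I)$.

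If $I,J\in\mathcal T$ intersect, then $I\cap J$ and $I\cup J$ belong to $\mathcal T$ by (U), and

$$\mathrm{Min}(I\cup J)\subseteq\mathrm{Min}(I)\cup\mathrm{Min}(J),\qquad \mathrm{Max}(I\cap J)\supseteq\mathrm{Max}(I)\cap\mathrm{Max}(J).\tag{6}$$

By (4), Min and Max are monotone, and disjoint traces have disjoint sets Min. These facts give three properties.

- **(S1)** If $I$ and $J$ intersect, an arc serving $I\cap J$ or $I\cup J$ serves $I$ or $J$.
- **(S2)** If $I\subseteq K\subseteq J$, an arc serving $I$ and $J$ serves $K$.
- **(S3)** Two traces served by the same arc intersect.

**Theorem 6.** *There is a set $\mathcal A$ of arcs that serves every member of $\mathcal T$ and has total distance $\mathrm{dist}(\mathcal A)\le2c(F)$.*

*Proof.* Every $I\in\mathcal T$ is served by some arc, by Theorem 4 with $J=I$.

Start with $y=0$ on $\mathcal T$. For every arc $e$, maintain

$$\sum_{I\text{ served by }e}y_I\le\mathrm{dist}(e).\tag{7}$$

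At step $s$, choose an inclusion-minimal $I_s\in\mathcal T$ not served by $e_1,\dots,e_{s-1}$. Raise $y_{I_s}$ until (7) is an equality for an arc $e_s$ serving $I_s$. Stop when all of $\mathcal T$ is served. Then examine the arcs in reverse order, and delete each one whose removal leaves all of $\mathcal T$ served. Let $\mathcal A$ be the set of remaining arcs.

By (S1) and the minimality of $I_s$,

$$\text{a member of }\mathcal T\text{ that meets }I_s\text{ and is not served by }e_1,\dots,e_{s-1}\text{ contains }I_s.\tag{8}$$

In particular, $\mathcal L=\{I:y_I>0\}$ is laminar.

Each $I_s$ is served by exactly one arc of $\mathcal A$. To see this, suppose two distinct arcs $e,f\in\mathcal A$ serve it. Both were chosen at step $s$ or later. Since $e$ was not deleted, it serves some $J_e\in\mathcal T$ that is served neither by $\mathcal A\setminus\{e\}$ nor by $e_1,\dots,e_{s-1}$. Define $J_f$ in the same way.

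By (S3) and (8), both $J_e$ and $J_f$ contain $I_s$. By (S1), an arc of $\mathcal A$ serving $J_e\cup J_f$ must be $e$ or $f$, say $e$. By (S2), $e$ then serves $J_f$, a contradiction. It follows that

$$\mathrm{dist}(\mathcal A)=y(\mathcal L).$$

It remains to check (5) for $w=y/2$. Let $P\subseteq F$ be a minimal set crossing all of $\mathcal G[\mathcal C]$, and take $u,z$ from Theorem 4. Then $\mathrm{dist}(u,z)\le c(P)$.

Every side $K\in\mathcal C$ has $u\in\mathrm{Min}(K)$ and $z\notin\mathrm{Max}(K)$. If $K\in\mathcal L$, then $(u,z)$ serves $K$. Otherwise $(z,u)$ serves $W\setminus K\in\mathcal L$. Applying (7) to these two arcs gives $y(\mathcal C)\le2c(P)$.

Theorem 5 now gives $y(\mathcal L)\le2c(F)$. ∎

The tail of an arc need not be a terminal. The next theorem uses the circular order to replace tails by pivots. By (1), every member of $\mathcal T$ is a run. For a run $D$, let $\mathcal A_D$ be the set of arcs of $\mathcal A$ that serve some trace contained in $D$.

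**Theorem 7.** *Every nonempty run $D$ has a pivot $Q$ and a set $\mathcal B\subseteq\mathcal A_D$ such that:*

*(i) every trace $J$ with $Q\subseteq J\subseteq D$ is served by an arc of $\mathcal B$;*

*(ii) if $(u,z)\in\mathcal B$ and $J\subseteq D$ is a trace with $u\in\mathrm{Min}(J)$, then $Q\subseteq J$.*

*Proof.* Suppose first that $D\notin\mathcal T$. Then some pivot lies in no trace contained in $D$. For $|D|=1$, take $Q=D$. For $|D|\ge2$, if every consecutive pair lay in such a trace, successive unions would show that $D\in\mathcal T$. Take this pivot and $\mathcal B=\emptyset$.

For $D\in\mathcal T$, use induction on $|D|$. Choose an arc $(u,z)\in\mathcal A$ serving $D$. Call a trace $J\subseteq D$ *marked* if $u\in\mathrm{Min}(J)$. By (4) and (6), the following hold within $D$:

- $D$ is marked, and $(u,z)$ serves every marked trace;
- a trace containing a marked trace is marked;
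- any two marked traces intersect;
- the union of two intersecting unmarked traces is unmarked.

Let $J_1$ be a marked trace with the smallest last member. Let $J_2$ be a marked trace with the largest first member. Then $K=J_1\cap J_2$ is a trace, and it is contained in every marked trace.

*Case 1: $K$ is marked.* All traces properly contained in $K$ are unmarked. If $|K|=1$, take $Q=K$. Otherwise, some consecutive pair $Q\subseteq K$ lies in no proper subtrace of $K$. If there were no such pair, successive unions would make $K$ unmarked.

Any trace $J$ with $Q\subseteq J\subseteq D$ now satisfies $J\cap K=K$, and so is marked. Conversely, every marked trace contains $Q$. Take $\mathcal B=\{(u,z)\}$.

*Case 2: $K$ is unmarked.* Then $J_1$ extends beyond $K$ on the left, and $J_2$ extends beyond $K$ on the right. In this case,

$$\text{every trace }J\subseteq D\text{ that meets }K\text{ and is not contained in }K\text{ is marked.}\tag{9}$$

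To prove (9), suppose that $J$ is unmarked and, by symmetry, extends beyond $K$ on the left. By (D), the set $J_1\setminus J_2=J_1\setminus K$ is a trace. It is unmarked because it avoids $J_2$. The run $J$ meets both $J_1\setminus K$ and $K$, so $(J_1\setminus K)\cup J\cup K$ is unmarked. But this union contains $J_1$, a contradiction.

Since $K\ne D$, induction gives a pivot $Q$ and an arc set $\mathcal B'$ for $K$. Keep $Q$, and put $\mathcal B=\mathcal B'\cup\{(u,z)\}$.

For (i), a trace $J$ with $Q\subseteq J\subseteq D$ either lies in $K$ or is marked by (9). In the first case $\mathcal B'$ serves it, and in the second $(u,z)$ does.

Property (ii) holds for $(u,z)$ because marked traces contain $K$. Now let $(u',z')\in\mathcal B'$, and let $J\subseteq D$ be a trace with $u'\in\mathrm{Min}(J)$. This arc serves a trace inside $K$, so $J$ meets $K$ by (4). If $J\subseteq K$, then $Q\subseteq J$ by induction. Otherwise $J$ is marked by (9), and again $Q\subseteq J$. ∎

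**Theorem 8.** *Every run $D$ satisfies $g_W(D)\le\mathrm{dist}(\mathcal A_D)$.*

*Proof.* Use induction on $|D|$, the empty run being trivial. Take $Q$ and $\mathcal B$ from Theorem 7.

Let $S$ be a tight set containing $Q$ and avoiding $W\setminus D$. By (i), its trace is served by some $(u,z)\in\mathcal B$. Then $u\in S$ and $z\notin S$, so a link set realizing $\mathrm{dist}(u,z)$ crosses $S$. With (3), this gives

$$\gamma(Q;\{l,p\})\le\mathrm{dist}(\mathcal B).$$

Neither $D^-$ nor $D^+$ contains $Q$. By (ii), $\mathcal B$ is therefore disjoint from $\mathcal A_{D^-}$ and from $\mathcal A_{D^+}$. Those two sets are disjoint from each other by (S3). All three sets lie in $\mathcal A_D$, so (2) gives

$$g_W(D)\le\mathrm{dist}(\mathcal B)+\mathrm{dist}(\mathcal A_{D^-})+\mathrm{dist}(\mathcal A_{D^+})\le\mathrm{dist}(\mathcal A_D).\qquad∎$$

Taking $D=W\setminus\{\min W\}$ and applying Theorem 6 gives $g(W)\le2c(F)$. This proves Theorem 1. ∎

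When all traffic goes to one hub, the loss on penalties disappears.

**Proposition 9.** *Suppose $k\ge1$ and all pairs of positive penalty share one terminal. Then a link set $F$ can be found in polynomial time such that*

$$c(F)+2\pi(F)\le2\big(c(F^*)+\pi(F^*)\big)\qquad\text{for all }F^*\subseteq L .$$

*Proof.* Rotate the numbering so that the common terminal is 1. This preserves (1). Omit the charge of terminal 1, and double all other charges.

The window of a group contains 1 exactly when the group does. So each separated pair $\{1,v\}$ is charged exactly $2\pi_{1v}$, and no other pair contributes. The proof of Corollary 3 now gives the stated inequality. ∎

**What is proved is:**

1. For an undirected network in which every two terminals already have $k\ge1$ edge-disjoint paths, the problem of buying links or paying additive pair penalties for a $(k+1)$-st path has a deterministic polynomial-time 2-approximation.

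2. In the setting of item 1, if all penalized pairs share a terminal, the approximation can be made Lagrangian multiplier preserving.

Whether the ratio 2 is attainable for PCSSN with arbitrary requirements is not settled here.
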